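# Sharp Worst-Case Limits of Subsampling for Heavily Censored Weibull Data, with Lower Bounds for the GLFP Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to shrink heavily censored, left-truncated lifetime data is to keep every failure and a weighted subset of the censored records. We study how well the best subset of size $k$, with nonnegative weights, reproduces the whole likelihood in the worst case over data sets.

For the Weibull model, take a flat prior, or a gamma prior on the rate times a bounded log-concave prior on the shape. The optimal total variation error of the posterior is then $\exp\{-\pi\sqrt{k/2}+O(\log k)\}$. Hence $(2/\pi^2+o(1))\log^2(1/\varepsilon)$ censored records always suffice for error $\varepsilon$, whatever the sample size, and some data sets require that many. The subsample is computed from the full data and preserves the maximum likelihood estimator and the observed information exactly. For uniform approximation of the relative likelihood, the optimal worst-case error has order $1/k$.

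For the generalized limited failure population (GLFP) model, no size bound valid for all data sets exists under any proper prior of full support. Under independent lognormal priors, some truncation designs with $n_0$ failures require at least order $n_0/\log n_0$ censored records.

**Keywords:** Subsampling design; Left truncation; Bayesian coreset; Lower bound; Reliability analysis.

## 1. Introduction

Field reliability records consist mostly of units that have not failed. In the Backblaze hard drive data analyzed by Ruan et al. (2024), between 93% and 97% of the records are censored, and drives enter observation at different ages. One would like to know how many of these censored records must be kept.

Optimal subsampling draws records with unequal probabilities and corrects by inverse weighting (Wang, Zhu and Ma, 2018). When events are rare, it is natural to keep all of them (Wang, Zhang and Wang, 2021; Keret and Gorfine, 2023). Ruan et al. (2024) developed two methods for parametric lifetime models. Their method RDS samples all records, while RDCS keeps the $n_0$ failures and samples only the censored records. With subsample size $r$, both approximate the full-data maximum likelihood estimator (MLE) at rate $r^{-1/2}$. The result for RDCS assumes $n_0/r\to0$. Their examples are the exponential, Weibull and GLFP models.

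How far can a better choice of records and weights go? For the point estimate alone there is little obstruction. By Carathéodory's theorem, $d$ weighted censored records can match the score of a $d$-parameter model at the MLE. Reliability analysts, however, also use likelihood-ratio regions and posterior distributions, as in the Backblaze study of Mittman et al. (2019). We therefore ask for the whole likelihood. In the exponential model one censored record suffices, since only total exposure matters. The other two models behave very differently.

We make three contributions.

(i) For the Weibull model, with a flat prior or a gamma prior times a bounded log-concave one, we determine the optimal worst-case posterior error up to a polynomial factor in $k$. It is $e^{-\pi\sqrt{k/2}}$. The upper bound assumes only that there is a failure and that the posterior is proper.

(ii) For uniform approximation of the Weibull relative likelihood, on data sets whose MLE exists, we show that the optimal worst-case error has order $1/k$.

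(iii) For the GLFP model under left truncation, with any proper prior of full support, we show that no number of censored records suffices for all data sets. Under tail conditions on the prior, the number needed can be linear or nearly linear in $n_0$. These examples are correctly specified.

Section 2 formulates the problem and Section 3 states the theorems. Section 4 gives the subsampling algorithm. Section 5 compares the results with earlier work. All proofs are in the Appendix.

## 2. Subsampling for the Whole Likelihood

### 2.1 Notation and Problem Formulation

A data set $\mathcal D$ has $n$ records, with entry ages $l_i\ge0$ and exit ages $t_i>l_i$. The first $n_0\ge1$ records are failures and the others are right-censored. For a hazard $h_\theta$ and weights $w_i\ge0$, put
$$
L_w(\theta)=\prod_{i\le n_0}h_\theta(t_i)^{w_i}\exp\Big\{-\sum_{i=1}^n w_i\int_{l_i}^{t_i}h_\theta(t)\,dt\Big\}.
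$$
Let $\Pi_w$ be the resulting posterior under a prior $\Pi_0$. We omit the subscript when all weights equal one.

Let $\mathcal W_k$ contain the weight vectors that give weight one to every failure and positive weight to at most $k$ censored records. Every outcome of RDCS with $r=n_0+k$ belongs to $\mathcal W_k$. Define
$$
e_k(\mathcal D)=\inf_{w\in\mathcal W_k}\mathrm{TV}(\Pi_w,\Pi),\qquad \mathcal E_k=\sup_{\mathcal D}e_k(\mathcal D).
$$
The supremum runs over data sets of all sizes for which $\Pi$ is proper. The total variation distance $\mathrm{TV}$ takes values in $[0,1]$ and is set to one if $\Pi_w$ is improper. A lower bound on $e_k$ applies to every outcome of every sampling design with values in $\mathcal W_k$.

We also use a criterion that involves no prior. Let $\mathrm{RL}_w=L_w/\sup L_w$ be the relative likelihood, and set
$$
\mathcal U_k=\sup_{\mathcal D}\inf_{w\in\mathcal W_k}\sup_\theta|\mathrm{RL}_w(\theta)-\mathrm{RL}(\theta)|.
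$$
Here $\mathcal D$ ranges over data sets whose MLE exists, and the error is one if $L_w$ is unbounded.

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 The Lifetime Models

Write the Weibull hazard as $\lambda t^{\beta-1}$ with $\lambda,\beta>0$. Record $i$ has cumulative hazard $\lambda M_i(\beta)$, where
$$
M_i(\beta)=\frac{t_i^\beta-l_i^\beta}{\beta}=\int_{\log l_i}^{\log t_i}e^{\beta x}\,dx. \tag{1}
$$

The GLFP model (Chan and Meeker, 1999) has survival function $(1-\pi_gF_1)(1-F_2)$, where $F_j(t)=1-\exp\{-(t/\eta_j)^{\beta_j}\}$. As in Ruan et al. (2024), the proportion $\pi_g\in(0,1)$ is fixed. The parameter $(\beta_1,\eta_1,\beta_2,\eta_2)$ ranges over $(0,\infty)^4$.

## 3. Theoretical Results

### 3.1 Sharp Bounds for the Weibull Model

**Assumption 1.** The prior density is proportional to $\lambda^{\nu-1}e^{-\tau\lambda}\rho(\beta)$ with $\nu,\tau\ge0$. The function $\rho$ is positive, bounded and log-concave on an open interval $\mathcal B\subset(0,\infty)$, and vanishes elsewhere.

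This includes the flat prior on $(\log\lambda,\beta)$, for which $\Pi$ is the normalized likelihood.

**Theorem 1.** *Consider the Weibull model under Assumption 1. There are an absolute constant $C$ and a constant $c>0$ depending only on the prior such that, for all $k\ge3$,*
$$
c\,k^{-2}e^{-\pi\sqrt{k/2}}\le\mathcal E_k\le k^{C}e^{-\pi\sqrt{k/2}}.
$$
*Consequently, the smallest $k$ with $\mathcal E_k\le\varepsilon$ is $(2/\pi^2+o(1))\log^2(1/\varepsilon)$ as $\varepsilon\to0$.*

*The lower bound already holds for untruncated data with any prescribed failure ages, on which $c$ then also depends. It remains true if the failures may receive arbitrary nonnegative weights.*

The last statement extends the lower bound to methods such as RDS. The data sets used for it have a fixed number of failures and a censoring rate arbitrarily close to one.

**Theorem 2.** *For the Weibull model there is an absolute constant $c>0$ such that $c/k\le\mathcal U_k\le12/k$ for all $k\ge3$.*

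**Remark 1.** The two rates differ because a Weibull likelihood can change appreciably on each of many very short intervals of $\beta$. The uniform norm must follow all these changes, whereas total variation weights them by length.

### 3.2 Lower Bounds for the GLFP Model

**Assumption 2.** The prior is proper, has a positive continuous density, and satisfies $\int(\beta_1+\beta_2)^\kappa d\Pi_0<\infty$ for some $\kappa>0$. There is $\gamma\ge0$ with the following property. For each compact set of values of $(\eta_1,\beta_2,\eta_2)$ there is a constant $C$ such that the density is at least $\exp\{-C(\log\beta_1)^{1+\gamma}\}$ on that set whenever $\beta_1\ge2$.

Independent lognormal priors satisfy this with $\gamma=1$. Replacing the prior of $\beta_1$ by one with a power-law density tail gives $\gamma=0$.

**Theorem 3.** *Consider the GLFP model.*

*(i) Let $\Pi_0$ be any proper prior of full support, and fix $k$. There are a parameter value and a distribution of observation windows such that independent records from this model satisfy $e_k(\mathcal D)\to1$ in probability as $n\to\infty$. In particular, $\mathcal E_k=1$ for every $k$.*

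*(ii) Let Assumption 2 hold, and fix any true parameter $\theta_0$. There are a constant $c>0$ and a sequence of nonrandom truncation and censoring designs such that, in probability, $n_0\to\infty$, $n_0/n\to0$, and*
$$
e_k(\mathcal D)\to1\qquad\text{for }k=\big\lfloor c\,n_0/(\log n_0)^\gamma\big\rfloor .
$$

**Remark 2.** Both parts use the same mechanism. Suppose an observation window contains failures but none of its censored records is kept. The first GLFP component can then put a narrow peak of hazard in that window. The full data rule this explanation out, but the subsample prefers it.

## 4. An Optimal Subsampling Strategy

Under Assumption 1, put
$$
m=n_0+\nu\ge1,\qquad s=\sum_{i\le n_0}\log t_i,\qquad M_w=\tau+\sum_{i=1}^n w_iM_i .
$$
Suppose the failures have weight one. Then the posterior law of $\lambda$ given $\beta$ is gamma with shape $m$ and rate $M_w(\beta)$. The marginal density of $\beta$ on $\mathcal B$ is proportional to $e^{-V_w}$, where
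$$
V_w(\beta)=m\log M_w(\beta)-s\beta-\log\rho(\beta)+\text{const}. \tag{2}
$$
By (1) and Hölder's inequality, $V_w$ is convex. An integrable log-concave function is bounded, so we may choose the constant, the same for all $w$, to make $\inf V=0$. The sets $A_j=\{\beta\in\mathcal B:V(\beta)<j\}$, $j\ge1$, are bounded open intervals.

**Algorithm 1 (three-step likelihood-matching subsampling).** The input is an integer $J\ge3$.

*Step 1: location.* Find $A_1,\dots,A_J$ and write $A_J=(\beta_-,\beta_+)$. Set
$$
b(u)=\beta_-+(\beta_+-\beta_-)\frac{e^u}{1+e^u},\qquad R=\lceil2\log J\rceil,\qquad K=\lceil (J+R)^2/\pi^2\rceil .
$$

*Step 2: nodes.* Form the following list, adding multiplicities when entries coincide.

- (N1) The points $b(\pm(J-\pi\sqrt i))$ for $0\le i\le K$.
- (N2) For each integer $-J\le j<J$, the endpoints and the midpoint of $I_j=[b(j-R),b(j+1+R)]$, together with $\lceil2\omega_j\rceil$ copies of $b(j)$. Here $\omega_j=\max_{I_j}V-\min_{I_j}V$.
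- (N3) A point $\beta_0$ with $V(\beta_0)\le1/2$, the endpoints of $A_1,\dots,A_J$ that lie in $\mathcal B$, two copies of the midpoint of $A_1$, and three copies of the MLE $\hat\beta$ if it exists.

Let $k_J$ be the length of the list. Require $M_w-M$ to vanish at each node to the listed multiplicity. This gives $k_J$ linear equations in the censored weights.

*Step 3: elimination.* Start from $w=(1,\dots,1)$. While more than $k_J$ censored weights are positive, choose $k_J+1$ of them and a nonzero direction, supported on them, that preserves the equations. One equation has positive coefficients, so the nonnegative part of the resulting line is a bounded segment. Move to one of its two endpoints, with the probabilities that preserve the mean.

**Proposition 1.** *Let Assumption 1 hold and let $\Pi$ be proper. Algorithm 1 returns $w\in\mathcal W_{k_J}$ with $\mathbb E w_i=1$ for all $i$. For an absolute constant $C$, every outcome satisfies*
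$$
k_J\le\frac{2J^2}{\pi^2}+CJ\log J,\qquad \mathrm{TV}(\Pi_w,\Pi)\le CJ^3e^{-J}.
$$
*If the full-data MLE exists, then $L_w$ has the same maximizer and the same observed information.*

**Remark 3.** Step 1 evaluates the full-data likelihood, so the algorithm is not a faster way to compute a single MLE. Its output is a small data set that can replace the original in later likelihood calculations.

## 5. Conclusion

The three models of Ruan et al. (2024) have different worst-case limits under the priors considered here. One censored record suffices for the exponential model. The Weibull model needs asymptotically $(2/\pi^2)\log^2(1/\varepsilon)$ of them. The GLFP model admits no bound that is uniform over data sets.

These results relate to earlier work as follows.

(i) Ruan et al. (2024), and the stratified refinement of optimal subsampling by Wang, Wang and Hu (2026), reduce the asymptotic variance of a point estimator. Our Weibull bounds hold in finite samples and concern the whole likelihood.

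(ii) Weighted subsets that approximate a posterior are called Bayesian coresets (Huggins et al., 2016). Exact coresets are known for finite-dimensional exponential families, and nearly exact ones under strong log-concavity (Chen et al., 2022; Naik et al., 2022). The closest general results known to us are those of Campbell (2024). Under regularity conditions, he shows that importance sampling needs size proportional to $n$ to keep the Kullback–Leibler error bounded. He also shows that optimized weights need only size $\operatorname{polylog}n$, and that any method needs at least as many points as parameters. For the Weibull model and total variation error, Theorem 1 removes both the dependence on $n$ and the distributional assumptions, and gives a matching lower bound.

(iii) Molina et al. (2018) and Lie and Munteanu (2024) prove lower bounds for Poisson regression coresets. They require small relative error in the loss at every parameter value, which is a different criterion.

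Several of our tools are borrowed. Step 3 is Carathéodory elimination, randomized as in the cube method of Deville and Tillé (2004). Root-exponential approximation goes back to Newman (1964), and the square-root spacing in (N1) to Ganelius (1976). Exponents of this form occur in the widths of Hardy classes (Burchard and Höllig, 1985; Wilderotter, 1992). Lemma 3 is a classical Müntz-type estimate (see Borwein and Erdélyi, 1995). The posterior concentration arguments are standard (Schwartz, 1965; Ghosal and van der Vaart, 2017). What is added here is the reduction of an arbitrary censored Weibull posterior to such an approximation problem, uniformly in $n$ and $n_0$, together with the extremal data sets.

Our lower bounds use extreme designs and do not describe typical field data. We have not optimized the polynomial factors in Theorem 1. A matching upper bound for the GLFP model remains open.

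## Appendix: Proofs

### A.1 Proof of Proposition 1

We need two lemmas. The first bounds a Laplace transform on a complex disc using three real values.

**Lemma 1.** *Let $G(z)=\int e^{zx}d\sigma(x)-m$, where $\sigma$ is a positive measure and the integral is finite near $[z_0-r,z_0+r]$. If $0\le G\le H$ at the three real points $z_0$ and $z_0\pm r$, then $|G(z)|\le3H$ for all complex $z$ with $|z-z_0|\le r$.*

*Proof.* Convexity gives $r|G'(z_0)|\le H$. For $|\zeta|\le r$,
$$
|e^{\zeta x}-1-\zeta x|\le e^{r|x|}-1-r|x|\le e^{rx}+e^{-rx}-2 .
$$
Integrating against $e^{z_0x}d\sigma(x)$ yields
$$
|G(z_0+\zeta)|\le G(z_0)+H+G(z_0+r)+G(z_0-r)-2G(z_0)\le3H. \qquad\square
$$

Let $g(z)=\log\coth(|z|/2)=2\sum_{i\text{ odd}}e^{-i|z|}/i$. This function is even and decreases in $|z|$, and $\int_{\mathbb R}g=\pi^2/2$. Also $g(z)\le\log(1+2/|z|)$, and $g(z)\le Ce^{-|z|}$ for $|z|\ge1$.

**Lemma 2.** *(a) With $J,R,K$ as in Algorithm 1 and $0\le y\le J$,*
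$$
\sum_{i=0}^Kg(\pi\sqrt i-y)\ge y-\log J-C .
$$
*(b) For every integer $j\ge1$,*
$$
\sum_{i\ge1,\ i\ne j}g(\pi\sqrt i-\pi\sqrt j)\le\pi\sqrt j+C .
$$

*Proof.* (a) Let $\bar g=\min(g,\log J)$. The bounds on $g$ give $\int_{-R}^R\bar g\ge\pi^2/2-C/J$. The function $t\mapsto\bar g(\pi\sqrt t-y)$ is unimodal and at most $\log J$. So the sum is at least the integral of this function over $[0,K]$, minus $\log J$. Since $y+R\le\pi\sqrt K$, that integral is
$$
\frac2{\pi^2}\int_0^{\pi\sqrt K}z\,\bar g(z-y)\,dz\ge\frac2{\pi^2}\int_{y-R}^{y+R}z\,\bar g(z-y)\,dz=\frac{2y}{\pi^2}\int_{-R}^R\bar g\ge y-C .
$$

(b) Put $y=\pi\sqrt j$. By monotonicity on each side of $j$, the sum is at most
$$
\int_0^\infty g(\pi\sqrt t-y)\,dt\le\frac2{\pi^2}\int_{\mathbb R}(y+|z|)g(z)\,dz=y+C. \qquad\square
$$

*Proof of Proposition 1.*

**Size and exact matching.** Each elimination step preserves the equations and the mean, and sets at least one more weight to zero. Thus $w\in\mathcal W_{k_J}$ and $\mathbb Ew_i=1$.

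The convex function $V$ has total variation at most $2J$ on $A_J$. Apart from endpoints, each point lies in at most $2R+1$ of the intervals $I_j$. Hence $\sum_j\omega_j\le2J(2R+1)$, and (N2) and (N3) have $O(J\log J)$ entries. The list (N1) has $2K+2=2J^2/\pi^2+O(J\log J)$ entries.

The profile log-likelihood is $s\beta-n_0\log(M_w-\tau)$ up to a constant, and it is strictly concave. Matching $M$, $M'$ and $M''$ at $\hat\beta$ therefore preserves the MLE and the observed information.

**Normalization.** On $\mathcal B$ the function $\log M$ is convex. By (2), the function $\log M-V/m$ is concave and lies below it. So there is an affine function $\ell$ between the two, that is,
$$
\ell\le\log M\le\ell+V/m .
$$
Define $G=m(e^{-\ell}M-1)$, $G_w=m(e^{-\ell}M_w-1)$ and $E=G_w-G$. Both $G$ and $G_w$ have the form required in Lemma 1. Since $m\ge1$,
$$
0\le G\le m(e^{V/m}-1)\le e^V\quad\text{on }\mathcal B. \tag{3}
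$$
Put $\delta=V_w-V$. Then $\delta=m\log(1+\xi/m)$, where $\xi=Ee^{\ell}/M$ satisfies $|\xi|\le|E|$. If $|\xi|\le1/2$, then $|\delta|\le2|\xi|$. Therefore
$$
\min(1,|\delta|)\le2|E| . \tag{4}
$$

**A pointwise bound.** Fix an integer $-J\le j<J$ and $u\in[j,j+1]$. By (N2), $G_w=G$ at the endpoints and midpoint of $I_j$. Apply Lemma 1 to both functions, using (3). On the disc with diameter $I_j$ this gives
$$
|E|\le6\exp\{V(b(u))+\omega_j\}.
$$

The map $\zeta\mapsto b\big(u+\log\frac{1+\zeta}{1-\zeta}\big)$ is a real Möbius transformation with no pole in the unit disc. It sends $\{|\zeta|\le\tanh(R/2)\}$ onto the disc with diameter $[b(u-R),b(u+R)]\subset I_j$. A node $b(v)$ corresponds to $\zeta=\tanh((v-u)/2)$, which has modulus $e^{-g(u-v)}$.

By Jensen's formula, each zero of $E$ in this disc improves the bound at $\zeta=0$ by the factor $e^{-g(u-v)}\coth(R/2)$. For a node outside the disc this factor is at least one, so such nodes may be included too. We use the nodes (N1) and the copies of $b(j)$. There are $O(J^2)$ of them, and $\coth(R/2)=1+O(J^{-2})$. Hence
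$$
|E(b(u))|\le C\exp\Big\{V(b(u))+\omega_j-\sum_vg(u-v)\Big\}.
$$
The copies of $b(j)$ contribute at least $2\omega_jg(1)\ge\omega_j$ to the sum. By Lemma 2(a) with $y=J-|u|$, the nodes (N1) contribute at least $J-|u|-\log J-C$. Thus
$$
e^{-V(b(u))}|E(b(u))|\le CJe^{|u|-J}\qquad(|u|\le J).
$$
We have $b'(u)\le|A_J|e^{-|u|}$. Use (4) for $|u|\le J$ and the trivial bound for $|u|>J$ to obtain
$$
\int_{A_J}e^{-V}\min(1,|\delta|)\,d\beta\le CJ^2e^{-J}|A_J| . \tag{5}
$$

**From (5) to total variation.** We first show that $\delta\ge-2$ on $A_J$.

Let $j\le J$ and $\beta\in\mathcal B\setminus A_j$. An endpoint of $A_j$ lies between $\beta_0$ and $\beta$, and there $V_w=V=j$ by (N3). Since $V_w(\beta_0)\le1/2$, convexity gives $V_w(\beta)\ge j$. So $\delta\ge-1$ on $A_J\setminus A_1$.

At the midpoint of $A_1$ we have $\delta=\delta'=0$, so a supporting line of $V$ there also supports $V_w$. This line is nonnegative at the midpoint and at most one on $A_1$. By symmetry it is at least $-1$ on $A_1$. So $\delta\ge-2$ on $A_1$ as well.

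It follows that $|e^{-V_w}-e^{-V}|\le e^2e^{-V}\min(1,|\delta|)$ on $A_J$. On $\mathcal B\setminus A_J$, convexity and (N3) give
$$
\min(V,V_w)\ge J+(J-\tfrac12)\operatorname{dist}(\beta,A_J)/|A_J| .
$$
Thus $e^{-V}$ and $e^{-V_w}$ each have integral at most $e^{-J}|A_J|$ outside $A_J$.

Contracting $A_J$ towards $\beta_0$ by the factor $1/(2J)$ maps it into $A_1$. Hence $\int e^{-V}\ge|A_1|/e\ge|A_J|/(2eJ)$. With (5), the distance between the two marginal laws of $\beta$ is at most
$$
\frac{\int|e^{-V_w}-e^{-V}|}{\int e^{-V}}\le CJ^3e^{-J}.
$$

Finally, consider the two conditional gamma densities of $\lambda$. The one with the larger rate is at most $e^{|\delta|}$ times the other. Their distance is therefore at most $1-e^{-|\delta|}\le\min(1,|\delta|)$. By (5) and the tail bound, its average under $\Pi$ is at most $CJ^3e^{-J}$. Adding the marginal and conditional errors completes the proof. $\square$

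### A.2 Proof of Theorem 1

For the upper bound, take the largest $J$ with $2J^2/\pi^2+CJ\log J\le k$. Then $J=\pi\sqrt{k/2}-O(\log k)$, and Proposition 1 applies. Small values of $k$ are covered by increasing the constant.

The lower bound needs two more lemmas.

**Lemma 3.** *Let $x_i=K\exp(\pi\sqrt K-\pi\sqrt i)$ for $1\le i\le K$, and let $Q(y)=K^{-1}\sum_iq_ie^{-x_iy}$. Then*
$$
\max_i|q_i|\le CK^2e^{\pi\sqrt K}\int_0^\infty|Q(y)|\,dy .
$$

*Proof.* The Laplace transform $\hat Q(z)=K^{-1}\sum_iq_i/(z+x_i)$ is bounded by $\int_0^\infty|Q|$ on the imaginary axis. The function $\hat Q(z)\prod_i\frac{z+x_i}{z-x_i}$ has the same modulus there. It is analytic on the closed left half-plane and vanishes at infinity. The maximum principle, applied at $z=-x_j$, gives
$$
\frac{|q_j|}{2Kx_j}\prod_{i\ne j}\frac{|x_i-x_j|}{x_i+x_j}\le\int_0^\infty|Q| .
$$
The $i$th factor equals $\exp\{-g(\pi\sqrt i-\pi\sqrt j)\}$. Now apply Lemma 2(b). $\square$

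**Lemma 4.** *For each $m>0$ there is $c_m>0$ such that, for all shapes $m'>0$ and rates $x>0$,*
$$
\mathrm{TV}\big(\mathrm{Gamma}(m,1),\mathrm{Gamma}(m',x)\big)\ge c_m\min(1,|x-1|).
$$

*Proof.* It suffices to treat the case where the distance $\epsilon$ is small. Comparing the expectations of $e^{-z\lambda}$ for $z=1,2$ gives $m'\log(1+z/x)=m\log(1+z)+O_m(\epsilon)$. So $\psi(x)=\psi(1)+O_m(\epsilon)$, where $\psi(x)=\log(1+2/x)/\log(1+1/x)$. The function $v/\{(1+v)\log(1+v)\}$ is strictly decreasing, which implies $\psi'>0$ everywhere. Hence $|x-1|=O_m(\epsilon)$. $\square$

**The data.** Fix the untruncated failures and a nondegenerate interval $[\beta',\beta'']\subset\mathcal B$. Constants below may depend on these and on the prior, but not on $k$. Put $y=(\beta-\beta')/(\beta''-\beta')$ and $K=\lfloor k/2\rfloor+1$. With $x_i\ge K$ as in Lemma 3, consider the $2K+1$ functions
$$
e^{(s/m+1)\beta},\qquad K^{-1}e^{-x_iy},\qquad K^{-1}e^{-x_i(1-y)}\qquad(1\le i\le K). \tag{6}
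$$
Each has the form $at^\beta$ with $a,t>0$. For each one, include a group of $\lceil Na\rceil$ untruncated records censored at age $t$. Take any $N\ge1$ so large that $Na\ge1$ for every group. A group then contributes between $N$ and $2N$ times its function to $\beta M(\beta)$.

We have $M\le CN$ on $[\beta',\beta'']$ and $M\ge Ne^{(s/m+1)\beta}/\beta$ everywhere. The second bound gives $\int\rho\,e^{s\beta}M^{-m}d\beta\le CN^{-m}$. So the posterior is proper, and the marginal density $p$ of $\beta$ is at least $c$ on $[\beta',\beta'']$.

**Reduction to a linear problem.** Let $w\ge0$ retain at most $k$ censored records, with arbitrary weights on the failures, and suppose $\Pi_w$ is proper. The triangle inequality gives
$$
\int p(\beta)\,\mathrm{TV}\big(\Pi(\cdot\mid\beta),\Pi_w(\cdot\mid\beta)\big)\,d\beta\le2\,\mathrm{TV}(\Pi,\Pi_w).
$$
The conditional laws are gamma with rates $M$ and $M_w$. Put $Z=\beta(M_w-M)/N$. By Lemma 4,
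$$
\mathrm{TV}(\Pi,\Pi_w)\ge c\int_0^1\min(1,|Z|)\,dy. \tag{7}
$$

Write $Z=P(y)+Q(y)+\tilde Q(1-y)$. Here $Q$ and $\tilde Q$ have the form in Lemma 3, with coefficients $q_i$ and $\tilde q_i$. The function $P$ lies in the fixed finite-dimensional space spanned by $e^{(s/m+1)\beta}$ and the functions $t_i^\beta$, $i\le n_0$.

Since $2K>k$, one of the last $2K$ groups has no retained record. Its coefficient is at most $-1$. Thus, with supremum norms taken on $[0,1]$,
$$
S=\max\big(\|P\|_\infty,\ \max_i|q_i|,\ \max_i|\tilde q_i|\big)\ge1 .
$$
Divide $Z$, $P$, $Q$ and $\tilde Q$ by $S$, keeping the same names. Now $|Z|\le3$, so (7) gives $\mathrm{TV}(\Pi,\Pi_w)\ge c\epsilon$, where $\epsilon=\int_0^1|Z|\,dy$.

**Conclusion.** On $[1/3,2/3]$ we have $|Z-P|\le2e^{-K/3}$. Equivalence of norms on the fixed space therefore gives $\|P\|_\infty\le C(\epsilon+e^{-K/3})$. Splitting the integral at $y=1/2$, we get
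$$
\int_0^\infty|Q|\le\epsilon+\|P\|_\infty+2e^{-K/2}\le C(\epsilon+e^{-K/3}),
$$
and the same bound holds for $\tilde Q$. By Lemma 3 and the normalization,
$$
1\le CK^2e^{\pi\sqrt K}(\epsilon+e^{-K/3}).
$$
For large $k$ this yields $\epsilon\ge ck^{-2}e^{-\pi\sqrt{k/2}}$. Smaller $k$ follow by monotonicity in $k$. $\square$

### A.3 Proof of Theorem 2

**Upper bound.** Use (2) with $\nu=\tau=0$ and $\rho=1$, so that $e^{-V}$ is the relative profile likelihood. Let $K=\lfloor(k-1)/2\rfloor\ge k/4$. Match $M$ and $M'$ at $\hat\beta$. Also match $M$ wherever $e^{-V}\in\{1/K,\dots,(K-1)/K\}$, and at $\beta=0$ if $M(0+)<\infty$. These are at most $2K+1\le k$ equations, so elimination gives a solution $w\in\mathcal W_k$.

Both $e^{-V}$ and $e^{-V_w}$ have maximum one at $\hat\beta$ and are monotone on each side of it. They therefore differ by at most $1/K$. Moreover,
$$
\mathrm{RL}_w=e^{-V_w}\chi\big(n_0\log(\lambda M_w/n_0)\big),\qquad \chi(y)=\exp(y+n_0-n_0e^{y/n_0}).
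$$
We have $0<\chi\le1$. With $x=e^{y/n_0}$ we also have $|\chi'|\le|x-1|\,xe^{1-x}\le1$. Hence
$$
|\mathrm{RL}_w-\mathrm{RL}|\le|e^{-V_w}-e^{-V}|+e^{-V}\min(1,|V_w-V|)\le3|e^{-V_w}-e^{-V}|\le12/k .
$$

**Lower bound.** Take one untruncated failure at age $1$. Let $K=k+1$ and $T\ge2$. Build groups of censored records as in A.2 from the functions
$$
e^\beta,\qquad f_i(\beta)=K^{-1}\exp\{-T^{2i}(2-\beta)\}\quad(1\le i\le K).
$$
Then $L=\lambda e^{-\lambda M}$, and the MLE exists because $M\to\infty$ at both ends of $(0,\infty)$. We have $M\ge N$ everywhere and $M\le CN$ on $[1,2]$. So $\mathrm{RL}\ge c$ for $\beta\in[1,2]$ and $\lambda\in\{1/N,2/N\}$.

Suppose the uniform error $\epsilon$ of some $w\in\mathcal W_k$ is at most $c/2$. The ratio of $\mathrm{RL}_w$ at these two values of $\lambda$ is $2e^{-M_w/N}$. Thus $F_w=\beta M_w/N$ satisfies $|F_w-F|\le C\epsilon$ on $[1,2]$, where $F=\beta M/N$. In particular, $F_w(2)\le C$.

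The group of some $f_i$ has no retained record. Let $\beta$ increase from $2-T^{1-2i}$ to $2-T^{-1-2i}$. Then $F$ increases by at least $(e^{-1/T}-e^{-T})/K$. Every exponential other than $f_i$ changes by at most $1/T$ times its value at $2$. So $F_w$ changes by at most $C/T$. Taking $T$ to be a large constant multiple of $K$ gives $\epsilon\ge c/k$. $\square$

### A.4 Proof of Theorem 3

We work with log-age $x=\log t$, which changes the likelihood by a factor free of $\theta$. Put $\mu=\log\eta_1$ and $a=\log\beta_2-\beta_2\log\eta_2$. The hazard on this scale is
$$
h_\theta(x)=\beta_1\phi(\beta_1(x-\mu))+e^{a+\beta_2x},\qquad \phi(v)=\frac{\pi_ge^{v-e^v}}{1-\pi_g+\pi_ge^{-e^v}} .
$$
The function $\phi$ is positive and has a bounded derivative. It satisfies $\phi(v)\le Ce^{-|v|}$ everywhere and $\phi(v)\ge ce^v$ for $v\le0$.

By Fubini's theorem, every measurable set $S$ of parameters satisfies
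$$
\mathbb E_{\theta_0}\int_S\frac{L(\theta)}{L(\theta_0)}\,d\Pi_0=\Pi_0(S). \tag{8}
$$
In particular, $\Pi$ is almost surely proper. In each part we find a set $\Theta_*$ such that $\Pi(\Theta_*)\to1$ and $\Pi_w(\Theta_*)\to0$ in probability, uniformly over $w\in\mathcal W_k$ with $\Pi_w$ proper.

#### Part (i)

**The design.** Let $J=k+1$. Each unit is observed on a window $[j-1,j]$, with $j$ uniform on $\{1,\dots,J\}$. Its lifetime follows the model, conditional on survival to entry. Write $\Lambda_j(\theta)=\int_{j-1}^jh_\theta$.

Let $\epsilon>0$ be a small number, fixed below. Choose $\theta_0$ with $\beta_2=1/J$, $e^a=\epsilon$ and $\beta_1=1$. Take $\mu$ so large that $\epsilon\le h_{\theta_0}\le3\epsilon$ on $[0,J]$. Set
$$
\Theta_*=\{\theta:\epsilon/2\le\Lambda_j(\theta)\le4\epsilon\text{ for all }j\}.
$$

**The full posterior.** We use Schwartz's theorem in the following form. Suppose the observations are i.i.d. and the prior gives positive mass to every Kullback–Leibler neighbourhood of the true law. Then, for each fixed event $H$, the posterior law of $P_\theta(H)$ concentrates at $P_{\theta_0}(H)$ almost surely.

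The hypothesis holds because the prior has full support and $\log h_\theta$ is continuous in $\theta$, uniformly on $[0,J]$. The event of being censored in window $j$ has probability $e^{-\Lambda_j(\theta)}/J$. Hence $\Pi(\Theta_*)\to1$.

**Competing parameters.** For each $j$, consider the parameter with
$$
\beta_2=1/J,\qquad e^a=\epsilon/10,\qquad \beta_1=4\log(1/\epsilon),\qquad \mu=j-\tfrac12 .
$$
Its first hazard component has integral at most $C\epsilon^2$ outside window $j$. For small $\epsilon$, this parameter therefore has an open neighbourhood $\mathcal N_j$ on which

- $\Lambda_i<\epsilon/2$ for $i\ne j$, and $\Lambda_j<C$;
- $h_\theta>\epsilon/11$ on $[0,J]$;
- $h_\theta>\sqrt\epsilon$ on $[j-5/8,\,j-1/2]$.

Here and below, $C$ depends only on $\pi_g$. Let $D_j$ count the failures in $[j-5/8,j-1/2]$. By the law of large numbers and (8), the following hold with probability tending to one:
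$$
n_0\le4\epsilon n,\qquad \min_jD_j\ge\frac{\epsilon n}{16J},\qquad \int L\,d\Pi_0\le nL(\theta_0)\le n(3\epsilon)^{n_0}.
$$

**The subsample posterior.** Take any $w\in\mathcal W_k$, and let $W$ be its total censored weight. Some window $j$ has no retained censored record. On $\Theta_*$ we have $L_w\le L\,e^{4\epsilon n-\epsilon W/2}$. On $\mathcal N_j$ we have
$$
L_w\ge(\epsilon/11)^{n_0}e^{-Cn_0}\epsilon^{-D_j/2}e^{-\epsilon W/2}.
$$
The factor involving $W$ cancels in the ratio, and so
$$
\Pi_w(\Theta_*)\le\frac{n}{\min_j\Pi_0(\mathcal N_j)}\exp\Big\{\epsilon n\Big(C-\frac{\log(1/\epsilon)}{32J}\Big)\Big\}.
$$
Fix $\epsilon$ small enough that the inner bracket is negative. The bound then tends to zero. $\square$

#### Part (ii)

**The design.** Let $N\to\infty$ through the integers, and put $h_*=h_{\theta_0}(0)$. By Markov's inequality there is an integer $p\ge1$ such that the set $\Theta_1=\{\beta_1+\beta_2\le N^p\}$ satisfies $\Pi_0(\Theta_1^c)=O(N^{-5})$. For a large constant $K\ge\max(3,h_*)$, set
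$$
B=N^{2p+3},\qquad D=\lceil K(\log N)^\gamma\rceil,\qquad J=\lfloor h_*N/(4D)\rfloor\le N .
$$
Observe $\lceil NB/J\rceil$ independent units on each of the windows $[jN/B,(jN+1)/B]$, $0\le j<J$. All windows lie in $[0,N^{-2p-1}]$.

The total time at risk $T$ satisfies $T/N\to1$, and $n_0/N\to h_*$, both in probability. In particular $n_0/n\to0$.

For large $N$, the failure counts of the windows are independent binomial variables with means at least $3D$. By Chebyshev's inequality, each is below $D$ with probability at most $1/4$. So, with probability tending to one, more than $J/2$ windows contain at least $D$ failures.

**The full posterior.** Within distance $1/N$ of $\theta_0$, the hazard changes by a factor $1+O(1/N)$ on the windows. So $L(\theta)\ge cL(\theta_0)$ there, and
$$
\int L\,d\Pi_0\ge cN^{-4}L(\theta_0) \tag{9}
$$
with probability tending to one. By (8), $\Pi(\Theta_1^c)\to0$ in probability.

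For $\theta\in\Theta_1$ put $y=h_\theta(0)$. Since $\phi'$ is bounded,
$$
|h_\theta(x)-y|\le C(1+y)/N\quad\text{on all windows}. \tag{10}
$$
It follows that
$$
\log L(\theta)\le n_0\log\{y+C(1+y)/N\}-T\{y-C(1+y)/N\}.
$$
The function $h_*\log y-y$ has its unique maximum at $h_*$, and $N^{-1}\log L(\theta_0)$ converges in probability to that maximum value. Hence, with probability tending to one, $L(\theta)\le e^{-cN}L(\theta_0)$ for all $\theta\in\Theta_1$ with $y\notin[h_*/2,2h_*]$. By (9), the set
$$
\Theta_*=\{\theta\in\Theta_1:h_*/2\le h_\theta(0)\le2h_*\}
$$
satisfies $\Pi(\Theta_*)\to1$. By (10), there is a constant $C_*$ such that $|\log(h_\theta/y)|\le C_*/N$ on the windows for all $\theta\in\Theta_*$.

**The subsample posterior.** Let $w$ retain at most $J/2$ censored records. Some window $j$ then has at least $D$ failures and no retained censored record. For $\theta\in\Theta_*$, let $\mathcal N(\theta)$ consist of the parameters $\theta'$ with $\mu'$ in window $j$ and
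$$
B\le\beta_1'\le2B,\qquad 1\le\beta_2'\le2,\qquad \frac{C_*+4}{N}\le\log y-a'\le\frac{C_*+5}{N}.
$$
Assumption 2 gives $\Pi_0(\mathcal N(\theta))\ge\exp\{-C(\log N)^{1+\gamma}\}$, where $C$ does not depend on $\theta$, $j$ or $K$.

On the other windows, the first component of $h_{\theta'}$ is $O(Be^{-N})=o(1/N)$. For large $N$ we therefore have $e^{-C/N}h_\theta\le h_{\theta'}\le h_\theta$ there. So passing from $\theta$ to $\theta'$ does not decrease the likelihood factor of any retained censored record, whatever its weight. It multiplies the factor of each failure in those windows by at least $e^{-C/N}$.

On window $j$ we have $h_{\theta'}\ge cB$, and the cumulative hazard is at most $C$. Each failure there has its factor multiplied by at least $cB\ge N$. Since $n_0=O(N)$ with probability tending to one,
$$
L_w(\theta')\ge cN^DL_w(\theta)\qquad\text{for all }\theta\in\Theta_*,\ \theta'\in\mathcal N(\theta).
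$$
Integrate over $\mathcal N(\theta)$ and take the supremum over $\theta\in\Theta_*$. This gives
$$
\Pi_w(\Theta_*)\le\frac{\sup_{\Theta_*}L_w}{\int L_w\,d\Pi_0}\le C\exp\{(C-K)(\log N)^{1+\gamma}\},
$$
which tends to zero once $K>C$.

Finally, for a small enough $c>0$, we have $c\,n_0/(\log n_0)^\gamma\le J/2$ with probability tending to one. $\square$
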